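# Dynamic Similarity Graph Construction with Poisson Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel density estimation (KDE) asks for approximations of the sums $\mu_q=\sum_{x\in X}k(q,x)$ at a set of query points $q$. Laenen, Macgregor and Sun (2025) showed how to maintain these estimates, and a sparse approximation of the similarity graph of $X$, while points are inserted into $X$. We give short proofs of both theorems. They rest on one rejection sampler, which simulates an independent Poisson process of rate $k(q,x)$ for every pair of points. Each density is estimated from one arrival time, and each edge is sampled once and never changed afterwards.

## 1 Introduction

Let $X$ and $Q$ be sets of data points and query points in $\mathbb R^d$, let $n=|X|$, and let $k$ be a kernel. The KDE problem asks for an estimate of $\mu_q\triangleq\sum_{x\in X}k(q,x)$ for each $q\in Q$. When $Q=X$, these sums are the degrees of the similarity graph on which spectral clustering operates.

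Laenen, Macgregor and Sun (2025), henceforth LMS, have two main results for a growing set $X$. Their Theorem 3.1 maintains $(1\pm\varepsilon)$-estimates of all the $\mu_q$ in amortised time $\varepsilon^{-2}n^{o(1)}\mathrm{cost}(k)$, where $\mathrm{cost}(k)=n^{1/4+o(1)}$ for the Gaussian kernel. Their Theorem 4.1 maintains an approximate similarity graph in expected amortised time $n^{o(1)}\mathrm{cost}(k)$.

Their first proof keeps subsampled copies of $X$ for every guess of the density, takes medians of means, and moves queries between the guesses. The second places such a structure at every node of a binary tree, records root-to-leaf sampling paths, and resamples and reweights edges as estimates change. Its spectral analysis is adapted from Macgregor and Sun (2023).

We prove both results, as Theorems 3.1 and 4.1 below, without these components. We use three observations.

- Hash tables that store *all* the points let us simulate Poisson processes of rates $k(q,x)$ by rejection sampling.
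- The processes of a query $q$ have total rate $\mu_q$, so their $s$-th arrival occurs near $s/\mu_q$. A new data point matters to $q$ only if it contributes an earlier arrival.
- Degrees only grow. A sampling rate that suffices when an edge first appears therefore suffices for ever.

Beyond textbook facts, we use only the Andoni–Indyk hash family and the matrix Chernoff bound.

In Theorem 4.1, "amortised" bounds the total time of the initialisation and the updates together. LMS also assert a bound for each single insertion (their Lemma 4.6). Section 4.2 shows that this additional assertion is false in general, and that our algorithm matches it on every input where it holds.

**Related Work.** The weight levels, the cost of a kernel and the choice of hash parameters are due to Charikar et al. (2020). Hashing the queries as well as the data is an idea of LMS. Sampling neighbours through a tree of KDE structures, which we avoid, comes from Bakshi et al. (2023) and Macgregor and Sun (2023).

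Our sampler removes duplicates by the first-occurrence rule of Karp, Luby and Madras (1989). Har-Peled and Mahabadi (2019) and Aumüller et al. (2020) sample uniform near neighbours from unions of hash buckets. Estimating a sum from the earliest exponential arrivals is a known technique (Cohen, 1997; Huber, 2013).

Cluster-preserving sparsifiers, and their construction by degree-based sampling, are due to Sun and Zanetti (2019). Our graph analysis follows the pattern of online row sampling (Cohen, Musco and Pachocki, 2016): irrevocable decisions, a regularised Chernoff bound, and a telescoping logarithm. Our contribution is the sampler of Lemma 3.3 and the reduction of both theorems to it.

## 2 Preliminaries

We recall the hash family in Section 2.1, the cost of a kernel in Section 2.2, and approximate similarity graphs in Section 2.3. Section 2.4 fixes the model.

### 2.1 Locality Sensitive Hashing

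We use the following result with the parameters of Charikar et al. (2020, Section 4).

**Lemma 2.1** (Andoni and Indyk, 2008). *Let $d=O(\log n)$. There are $p\in[n^{-o(1)},1/2]$ and $\beta=o(1)$ with the following property. For every $r>0$ there is a random function $h$ on $\mathbb R^d$, which can be drawn and evaluated in time $n^{o(1)}$, such that*

- *$\mathbb P[h(x)=h(y)]\ge p$ if $\|x-y\|\le r$;*
- *$\mathbb P[h(x)=h(y)]\le p^{c^2(1-\beta)}$ if $\|x-y\|\ge cr$ and $1\le c\le\log^{1/7}n$.*

### 2.2 Kernel Density Estimation

A kernel has the form $k(x,y)=f(\|x-y\|)$, where $f\ge0$ is non-increasing and $f(0)=1$. Like LMS, we assume $\mu_q\ge1$ for every query point. This is automatic when $q\in X$.

**Definition 2.2** (Levels and cost). Let $J\triangleq\lceil\log 2n\rceil$ and $b_j\triangleq2^{1-j}$. A pair $(x,y)$ has *level* $j\in[J]$ if $b_j/2<k(x,y)\le b_j$, and level $J+1$ if $k(x,y)\le b_{J+1}$. Let $r_j\triangleq\sup\{r:f(r)>2^{-j}\}$ and $c_{i,j}\triangleq\min\{r_{i-1}/r_j,\log^{1/7}n\}$. Then
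$$\mathrm{cost}_n(k)\triangleq\max_{1\le j<i\le J+1}2^{\left\lceil (i-j)/(c_{i,j}^2(1-\beta))\right\rceil}.$$

This is the quantity $\mathrm{cost}(k)$ of LMS, and we omit the subscript when $n=|X|$. We have $\log\mathrm{cost}_n(k)=\max_{j<i\le J+1}(i-j)r_j^2/r_{i-1}^2+o(\log n)$, and the maximum is non-decreasing in $n$. Hence
$$\mathrm{cost}_{n'}(k)\le n^{o(1)}\,\mathrm{cost}_n(k)\qquad\text{for }n'\le n.\tag{2.1}$$

### 2.3 Approximate Similarity Graphs

For a weighted graph $G$ on $X$, let $D_G$ be its degree matrix and $L_G$ its Laplacian. Let $\lambda_i(G)$ be the $i$-th smallest eigenvalue of $D_G^{-1/2}L_GD_G^{-1/2}$. The conductance of $S\subset X$ is
$$\Phi_G(S)\triangleq\frac{w_G(S,X\setminus S)}{\min\{\mathrm{vol}_G(S),\mathrm{vol}_G(X\setminus S)\}},$$
where the numerator is the weight of the cut and $\mathrm{vol}_G$ is the sum of degrees.

The similarity graph $F$ has weights $k(x,y)$ for all $x,y\in X$, so $\deg_F(x)=\mu_x$. We say that $F$ has $\ell$ clusters if $\lambda_{\ell+1}(F)\ge\lambda$, where $\lambda=1/\mathrm{polylog}(n)\le1$ is given to the algorithm. This is the setting of LMS, whose Appendix C draws $\Theta(\log n/\lambda_{\ell+1})$ samples per vertex and takes this number to be $\widetilde O(1)$.

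**Definition 2.3.** Suppose $F$ has $\ell$ clusters, and fix a partition $S_1,\dots,S_\ell$ minimising $\max_i\Phi_F(S_i)$. A reweighted subgraph $G$ with $\widetilde O(n)$ edges is an *approximate similarity graph* if $\Phi_G(S_i)=O(\ell\cdot\Phi_F(S_i))$ for all $i$ and $\lambda_{\ell+1}(G)=\Omega(\lambda_{\ell+1}(F))$.

### 2.4 Convention & Assumption

Logarithms are binary. The initial size of $X$ is $n_1$, and $d=O(\log n_1)$. At all times $|X|,|Q|\le N\triangleq n_1^\gamma$ for a constant $\gamma$, and the update sequence is fixed in advance. LMS state the bound on $|X|$; the other two conditions are implicit in their probability estimates.

Throughout, $C$ is a large constant. *With high probability* means with probability at least $1-N^{-c}$, where $c$ can be made arbitrarily large by increasing $C$. A *step* is any computation taking time $n_1^{o(1)}$. Arithmetic on reals, drawing a uniform or exponential variable, and evaluating $k$ each count as one step.

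A *clock* of rate $a$ is a Poisson process of rate $a$ on $[0,\infty)$, and its points are *ticks*. Appendix A lists the facts about clocks that we need.

## 3 Dynamic Kernel Density Estimation

This section builds the sampler and uses it to maintain the estimates.

**Theorem 3.1 (Main Result 1).** *Let $k$ be a kernel and $\varepsilon\in(0,1)$. There is a data structure with the following guarantees, starting from $n_1$ data points and $Q=\emptyset$.*

- *Initialisation:* Initialise$(X)$ *takes time $n_1^{1+o(1)}\mathrm{cost}(k)$.*
- *Query point updates:* AddQueryPoint$(q)$ *and* DeleteQueryPoint$(q)$ *update $Q$. The former returns an estimate that lies in $(1\pm\varepsilon)\mu_q$ with high probability.*
- *Data point updates:* AddDataPoint$(z)$ *inserts $z$ into $X$ and updates the stored estimates. With high probability, the estimate of every $q\in Q$ then lies in $(1\pm\varepsilon)\mu_q$.*

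*For every $T$, with high probability the first $T$ updates take total time $T\cdot\varepsilon^{-2}n^{o(1)}\mathrm{cost}(k)$, where $n$ is the current size of $X$.*

A non-empty initial query set is handled by $|Q|$ calls to AddQueryPoint. We may assume $1/N\le\varepsilon\le1/2$, since for smaller $\varepsilon$ the exact sums can be maintained within the stated time. The proofs for this section are in Appendix B.

### 3.1 Analysis for the Initialisation

We keep a parameter $n_0\in[n_1,N]$ with $|X|\le2n_0$, and define levels with respect to $n_0$. We draw a list of hash functions, each assigned a level $j(h)\in[J+1]$. A pair is *covered* if it collides under some function of its own level.

**Lemma 3.2.** *One can draw $M=n_0^{o(1)}\mathrm{cost}_{n_0}(k)$ functions, each drawn and evaluated in one step, such that for every pair $(x,y)$ of level $i$:*

1. *the pair is covered with probability at least $1-N^{-C}$;*
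2. *$b_{j(h)}\cdot\mathbb P[h(x)=h(y)]\le b_i$ for every $h$ in the list.*

Let $\tilde k(x,y)$ equal $k(x,y)$ for covered pairs and $0$ otherwise. The work spent on a pair of level $i$ will be proportional to
$$W(x,y)\triangleq Mb_i+\sum_{h:\,h(x)=h(y)}b_{j(h)}.$$
Since $k(x,y)\le b_i\le2k(x,y)+1/(2n_0)$, Lemma 3.2 gives
$$Mk(x,y)\le W(x,y)\le2M,\qquad\mathbb E\,W(x,y)\le4M\Big(k(x,y)+\frac1{|X|}\Big).\tag{3.1}$$

**Lemma 3.3** (Sampler). *Fix the hash functions. A set $Y$ of at most $N$ points with weights $a_y>0$ can be stored so that:*

1. *inserting, deleting or reweighting a point takes $O(M)$ steps;*
2. *given $z$, a procedure* Clocks$(Y,z)$ *outputs the ticks of fresh independent clocks of rates $a_y\tilde k(z,y)$, $y\in Y$, in increasing order and labelled by $y$. Running it up to a bounded stopping time $\theta$ takes $O\big(M+\mathbb E[\theta]\sum_ya_yW(z,y)\big)$ expected steps.*

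Initialise$(X)$ sets $n_0=n_1$, draws the hash functions, stores $X$ in a sampler with unit weights, and creates an empty sampler for $Q$. This takes $O(n_1M)$ steps.

### 3.2 Analysis for Updates

Fix an integer $s$ with $C\varepsilon^{-2}\log N\le s\le N^{O(1)}$. For Theorem 3.1 we take the smallest one.

Every pair $(q,x)\in Q\times X$ has its own independent clock of rate $\tilde k(q,x)$, where $\tilde k$ refers to the hash functions in use when the later of the two points is inserted. Define
$$\tau_q\triangleq\min\{2s,\ \text{the $s$-th earliest tick among the clocks of }q\},\qquad\hat\mu_q\triangleq s/\tau_q.$$
We store the ticks of $q$ up to $\tau_q$, and give $q$ the weight $\tau_q$ in the sampler for $Q$. Inserting data can only decrease $\tau_q$, so later ticks are never needed.

AddQueryPoint$(q)$ runs Clocks$(X,q)$ up to its $s$-th tick or time $2s$, whichever comes first, and then stores $q$. DeleteQueryPoint$(q)$ removes $q$ and its ticks. AddDataPoint$(z)$ does the following.

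1. If $|X|=2n_0$, *rebuild*: double $n_0$, draw new hash functions, and store $X$ and $Q$ again. All stored ticks are kept.
2. Run Clocks$(Q,z)$ up to time $1$. Record each tick $u$ with label $q$ as a tick of $q$ at time $u\tau_q$.
3. For each $q$ that received a tick, keep its at most $s$ earliest ticks and update $\tau_q$ and its weight. Insert $z$ into $X$.

Line 2 rescales a clock of rate $\tau_q\tilde k(q,z)$ on $[0,1]$ to a clock of rate $\tilde k(q,z)$ on $[0,\tau_q]$. This is exactly the part of the new clock that is needed. By induction, the stored values have the distribution defined above.

**Lemma 3.4.** *For every query $q$ at any fixed moment, $\hat\mu_q\in(1\pm\varepsilon)\mu_q$ with high probability. Moreover, for every fixed point $y$,*
$$\mathbb E[\tau_qW(q,y)]\le\frac{8Ms}{\mu_q}\Big(k(q,y)+\frac1{|X|}\Big).$$

**Lemma 3.5.** *A query point update takes $O(Ms)$ expected steps. Apart from a rebuild, the expected number of steps of* AddDataPoint$(z)$ *is*
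$$O\bigg(M+Ms\sum_{q\in Q}\Big(\frac{k(q,z)}{\mu_q}+\frac1{|X|}\Big)\bigg),$$
*where $\mu_q$ and $|X|$ are taken just before the insertion.*

These costs telescope. Inserting $z$ multiplies $\mu_q$ by $1+k(q,z)/\mu_q$, and $1\le\mu_q\le n$ throughout. Since $u\le\log(1+u)$ on $[0,1]$, summing over the insertions during the lifetime of $q$ gives
$$\sum_z\frac{k(q,z)}{\mu_q}\le\sum_z\log\Big(1+\frac{k(q,z)}{\mu_q}\Big)\le\log n.\tag{3.2}$$
This yields the time bound of Theorem 3.1 in expectation. Running $O(\log N)$ copies side by side makes it hold with high probability.

## 4 Dynamic Similarity Graph Construction

The graph needs only two more calls to the sampler per point.

**Theorem 4.1 (Main Result 2).** *For every kernel $k$ there are procedures with the following guarantees.*

1. *Initialisation:* ConstructGraph$(X)$ *takes time $n_1^{1+o(1)}\mathrm{cost}(k)$. With probability at least $9/10$, it produces an approximate similarity graph $G$ with $\widetilde O(n_1)$ edges.*
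2. *Dynamic update: after each call* UpdateGraph$(z)$*, with probability at least $9/10$, $G$ is an approximate similarity graph for $X\cup\{z\}$. The expected amortised update time is $n^{o(1)}\mathrm{cost}(k)$. That is, the initialisation and the first $T$ insertions take expected total time*
$$n_1^{1+o(1)}\mathrm{cost}_{n_1}(k)+T\cdot n^{o(1)}\mathrm{cost}_n(k),\qquad n=n_1+T.$$

The graph is stored explicitly, and an insertion only adds edges at the new vertex. The proofs for this section are in Appendix C.

### 4.1 Analysis for the Initialisation

We use one copy of the structure of Section 3, with $Q=X$, $\varepsilon=1/2$ and $s=\lceil4C\lambda^{-1}\log N\rceil=\widetilde O(1)$. UpdateGraph$(z)$ has two lines.

1. Call AddDataPoint$(z)$ and then AddQueryPoint$(z)$. Add $z$ to $G$ with a loop of weight $1$.
2. Run Clocks$(X,z)$ up to time $\tau_z$ and Clocks$(Q,z)$ up to time $1$. For each tick with label $x\ne z$, add $1/(\tau_x+\tau_z)$ to the weight of the edge $(x,z)$.

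ConstructGraph draws hash functions for $n_0=n_1$, starts from empty sets, and calls UpdateGraph on each initial point. Lemmas 3.4 and 3.5 apply during this phase too, since $|X|\le2n_0$.

A covered pair $(x,z)$ receives a Poisson number of ticks with mean $(\tau_x+\tau_z)k(x,z)$, so its expected weight is exactly $k(x,z)$. One lemma now covers both the initial graph and all later ones.

**Lemma 4.2.** *Fix a moment after the initialisation at which $\lambda_{\ell+1}(F)\ge\lambda$. With probability at least $0.93$, the graph $G$ has $O(ns\log n)$ edges, $\Phi_G(S_i)\le40\ell\cdot\Phi_F(S_i)$ for all $i$, and $\lambda_{\ell+1}(G)\ge\lambda_{\ell+1}(F)/6$.*

### 4.2 Analysis for Dynamic Updates

Let $\rho(z)\triangleq\sum_{x\in X}k(x,z)/\mu_x$, evaluated just before $z$ is inserted.

**Lemma 4.3.** *Apart from a rebuild,* UpdateGraph$(z)$ *takes $O(Ms(1+\rho(z)))$ expected steps. Over the first $n$ points, $\sum_z\rho(z)\le n\log n$.*

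Theorem 4.1 follows from Lemmas 4.2 and 4.3.

**On the amortisation.** The rest of this section is not needed for the proof. Our accounting lets insertions use credit left by the initialisation. Lemma 4.6 of LMS would make this credit unnecessary, as it asserts that each insertion changes $\widetilde O(1)$ samples in expectation.

In their graph, each vertex $x$ has a neighbour drawn with probability within a factor two of $k(x,\cdot)/\mu_x$ (their Lemmas C.1 and C.6). Inserting $z$ must therefore change $\Omega(\rho(z))$ samples in expectation, so their assertion requires $\rho(z)=\widetilde O(1)$. On inputs where this holds, Lemma 4.3 needs no credit either. It does not hold in general.

**Proposition 4.4.** *For the Gaussian kernel and large $n_1$, there are $n_1$ initial points and $\lceil n_1^{0.7}\rceil$ insertions that raise the degree of every initial point from at most $2$ to at least $n_1^{0.1}/2$. Over these insertions, $\sum_z\rho(z)\ge n_1$.*

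On this input, a graph sampled as in LMS undergoes $\Omega(n^{0.3})$ expected edge changes per insertion on average, which exceeds $n^{1/4+o(1)}$. So does any graph that preserves degrees up to a constant factor. For their algorithm as for ours, the amortisation must therefore include the initialisation.

## 5 Conclusion

Both theorems reduce to simulating clocks whose rates are kernel values. The simplification comes from sampling when a table is read instead of when it is built. One set of tables then serves all densities and supplies fresh independent samples on every call. The tables occupy $n^{1+o(1)}\mathrm{cost}(k)$ space for $X$, which can exceed the space of subsampled tables; neither theorem makes a claim about space.

## A Additional Background Knowledge

We use the following textbook facts.

- The gaps of a clock of rate $a$ are independent exponentials of mean $1/a$, so its $s$-th tick has mean $s/a$.
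- Merging independent clocks adds their rates. Conversely, labelling the ticks of a clock of rate $a$ independently with probabilities $p_e$ gives independent clocks of rates $ap_e$.
- Suppose clock $e$ has rate $a_e$ and each of its ticks costs $c_e$. The expected cost up to a bounded stopping time $\theta$ is then $\mathbb E[\theta]\sum_ea_ec_e$ (Wald's identity).

**Lemma A.1** (Chernoff bound). *Let $Z=A_0+\sum_e\xi_eA_e$ be a finite sum, where $A_0$ and the $A_e$ are fixed positive semidefinite $m\times m$ matrices and the $\xi_e$ are independent Poisson variables. Suppose $B\triangleq\mathbb EZ$ is positive definite and $A_e\preceq R\cdot B$ for all $e$. Then, for $0<\delta<1$,*
$$(1-\delta)B\prec Z\prec(1+\delta)B$$
*except with probability at most $2m\exp(-\delta^2/(3R))$.*

*Proof.* Conjugating by $B^{-1/2}$, we may assume $B=I$. Tropp (2012, Theorem 1.1) gives this bound for every finite sum of independent positive semidefinite matrices of norm at most $R$ whose expectations add up to $I$. Split $A_0$ into $\lceil1/R\rceil$ equal pieces. Replace each $\xi_e$ by a sum of $t$ independent Bernoulli variables of mean $\mathbb E[\xi_e]/t$. As $t\to\infty$, these sums converge to the $\xi_e$ in total variation. ∎

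## B Omitted Detail from Section 3

### B.1 The Hash Functions and the Sampler

*Proof of Lemma 3.2.* Write $K=\mathrm{cost}_{n_0}(k)$ and $m=\lceil\log K/\log(1/p)\rceil=O(\log n_0)$, so that $p/K\le p^m\le1/K$. For each $j\le J$, draw $\lceil Cp^{-m}\ln N\rceil$ independent functions of level $j$. Each is a concatenation of $m$ independent functions from Lemma 2.1 with $r=r_j$. Level $J+1$ has a single constant function. In total there are $n_0^{o(1)}K$ functions.

A pair of level $J+1$ is always covered. A pair of level $i\le J$ has distance at most $r_i$, so it collides under each function of level $i$ with probability at least $p^m$. This proves the first statement.

The second statement is trivial when $j\triangleq j(h)\ge i$. If $j<i$, the pair has distance at least $r_{i-1}\ge c_{i,j}r_j$. Its collision probability is then at most
$$K^{-c_{i,j}^2(1-\beta)}\le2^{j-i}=b_i/b_j.\qquad∎$$

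*Proof of Lemma 3.3.* For each $h$, keep a dictionary of its non-empty buckets $\{y\in Y:h(y)=v\}$. Store each bucket in a balanced search tree with subtree weight sums. An update then takes $O(M)$ steps, and drawing a point from a bucket in proportion to its weight takes one step.

Given $z$, look up its $M$ buckets. Assign the rate $b_{j(h)}a_y$ to every pair $(h,y)$ with $h(y)=h(z)$, and compute prefix sums of the total rates of the buckets. This takes $O(M)$ steps. Run one clock whose rate is the overall total. Label each tick with a pair $(h,y)$ in proportion to its rate, by choosing first a bucket and then a point. At one step per tick, this produces independent clocks of rates $b_{j(h)}a_y$.

Consider a tick labelled $(h,y)$, and let $i$ be the level of $(z,y)$. Output the tick if it passes the following tests, in order.

1. The function $h$ has level $i$.
2. The pair collides under no earlier function of level $i$. To check this, scan these functions *backwards* from $h$ and stop at the first collision.
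3. An independent coin with success probability $k(z,y)/b_i\le1$ succeeds.

Exactly one colliding $h$ passes the first two tests if $(z,y)$ is covered, and none does otherwise. The output therefore consists of independent clocks of rates $a_y\tilde k(z,y)$.

To bound the work, fix $y$. Its ticks arrive at total rate $a_y\sum_{h:\,h(y)=h(z)}b_{j(h)}$. Scans start only from colliding functions of level $i$, at rate $a_yb_i$ from each. Scans from different colliding functions examine disjoint parts of the list, so their lengths add up to at most $M$. Thus $y$ generates work at rate $O(a_yW(z,y))$, and Wald's identity completes the proof. ∎

### B.2 The Update Procedures

*Proof of Lemma 3.4.* Condition on all hash functions ever drawn. Call $q$ *good* if all its pairs $(q,x)$ so far were covered when their clocks were created. There are at most $N$ such pairs, so $q$ fails to be good with probability at most $N^{1-C}$. If $q$ is good, its clocks merge into one clock of rate $\mu_q$.

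Suppose $q$ is good, and let
$$t_1=\frac s{(1+\varepsilon)\mu_q},\qquad t_2=\frac s{(1-\varepsilon)\mu_q}\le2s.$$
The numbers of ticks up to $t_1$ and $t_2$ are Poisson with means $s/(1+\varepsilon)$ and $s/(1-\varepsilon)$. Apply Lemma A.1 with $m=1$, $R=2/s$ and $\delta=\varepsilon$. Except with probability $4e^{-\varepsilon^2s/6}$, the first number is below $s$ and the second is above $s$. Then $t_1\le\tau_q\le t_2$, which is the first claim.

The conditional expectation of $\tau_q$ is at most $s/\mu_q$ if $q$ is good, and at most $2s$ in any case. Since $W$ depends only on the hash functions, (3.1) gives
$$\mathbb E[\tau_qW(q,y)]\le\frac s{\mu_q}\cdot4M\Big(k(q,y)+\frac1{|X|}\Big)+2s\cdot2M\cdot N^{1-C}.$$
The second claim follows because $N^{1-C}\le N^{-2}\le1/(\mu_q|X|)$. ∎

*Proof of Lemma 3.5.* A deletion takes $O(M+s)$ steps. In AddQueryPoint, $\tau_q$ is a bounded stopping time. By Lemmas 3.3 and 3.4, the expected number of steps is
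$$O\Big(M+\sum_{x\in X}\mathbb E[\tau_qW(q,x)]\Big)=O\Big(M+Ms\cdot\frac{\mu_q+1}{\mu_q}\Big)=O(Ms).$$

For AddDataPoint, condition on the state after Line 1. Line 2 takes $O(M+\sum_q\tau_qW(q,z))$ expected steps. A query $q$ receives at most $\tau_qk(q,z)$ ticks in expectation, and each causes $O(M)$ steps in Line 3. Since $Mk(q,z)\le W(q,z)$, Line 3 obeys the same bound as Line 2. Now take expectations, and use Lemma 3.4 and $\mu_q\ge1$. ∎

### B.3 Proof of Theorem 3.1

Let $M$ denote the largest number of hash functions used at once during the first $T$ updates. By (2.1), $M\le n^{o(1)}\mathrm{cost}(k)$.

Charge each term of the sum in Lemma 3.5 to its query. By (3.2) and the harmonic sum, each of the at most $T$ queries is charged $O(Ms\log n)$ steps. There are at most $\log n$ rebuilds. Each takes $O(M(|X|+|Q|))=O(MT)$ steps, because at a rebuild all of $Q$ and at least half of $X$ have arrived through updates. The first $T$ updates therefore take $O(TMs\log n)$ expected steps.

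For high probability we use the standard device of racing $\lceil C\log N\rceil$ independent copies. Initialise all of them. When an update arrives, append it to a queue for each copy, and advance the copies in round-robin order until *some* copy has emptied its queue. The others resume when the next update arrives.

The total time for $T$ updates is $O(\log N)$ times that of the copy that is fastest on these $T$ updates. By Markov's inequality and independence, that copy exceeds twice the expected time with probability at most $N^{-C}$. This proves the time bound.

Finally, a shared table stores for each $q\in Q$ the largest value $\hat\mu_q$ that any copy has computed for it. Apply Lemma 3.4 with a union bound over the copies, the at most $N$ current queries, and the at most $N$ versions of $X$. With high probability, each of these values was a $(1\pm\varepsilon)$-estimate for the version on which it was computed. Since $\mu_q$ never decreases, none exceeds the current $(1+\varepsilon)\mu_q$. The copy that has emptied its queue contributes a value of at least $(1-\varepsilon)\mu_q$. ∎

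## C Omitted Detail from Section 4

### C.1 Proof of Correctness

*Proof of Lemma 4.2.* Line 2 of UpdateGraph uses fresh randomness and never changes any $\tau_x$. We may therefore condition on the hash functions and on all randomness of Line 1. By Lemmas 3.2 and 3.4 and a union bound, with probability at least $0.99$ every pair was covered when it appeared, and
$$\frac s{2\mu_x}\le\tau_x\le\frac{2s}{\mu_x}\tag{C.1}$$
held for every $x$ at every execution of Line 2 so far. Fix such an outcome.

For a pair $e=(x,z)$ of distinct points, with $z$ the later one, let $t_e$ be the value of $\tau_x+\tau_z$ used when $z$ was inserted. The weight of $e$ in $G$ is $\xi_e/t_e$, where the $\xi_e$ are independent Poisson variables with means $t_ek(x,z)$. Thus every weight of $G$ has its weight in $F$ as its expectation. Degrees only grow, so (C.1) implies that the *current* degrees satisfy
$$\frac1{t_e}\Big(\frac1{\mu_x}+\frac1{\mu_z}\Big)\le\frac2s.\tag{C.2}$$

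*Size.* Consider $\sum_e\mathbb E\,\xi_e=\sum_e(\tau_x+\tau_z)k(x,z)$. By (C.1), the terms $\tau_zk(x,z)$ add up to at most $2s$ for each $z$. By (C.1) and (3.2), the terms $\tau_xk(x,z)$ add up to at most $2s\log n$ for each $x$. By Markov's inequality, $G$ has $O(ns\log n)$ edges with probability at least $0.99$.

*Degrees.* Write $D=D_F$. By (C.2), $1/t_e\le2\mu_x/s$ for every pair $e$ containing $x$. Apply Lemma A.1 to each degree, with $m=1$, $R=2/s$ and $\delta=1/2$. With high probability,
$$\tfrac12D\preceq D_G\preceq\tfrac32D.\tag{C.3}$$

*Conductance.* By Markov's inequality and a union bound, with probability at least $0.95$ we have $w_G(S_i,X\setminus S_i)\le20\ell\cdot w_F(S_i,X\setminus S_i)$ for all $i$. Together with (C.3), this gives $\Phi_G(S_i)\le40\ell\cdot\Phi_F(S_i)$.

*Eigenvalue.* Let $A_e=(\mathbf 1_x-\mathbf 1_z)(\mathbf 1_x-\mathbf 1_z)^\top/t_e$, so that $L_G=\sum_e\xi_eA_e$. The matrix $L_G+\frac\lambda2D$ has expectation $B=L_F+\frac\lambda2D$. By the Cauchy–Schwarz inequality and (C.2),
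$$A_e\preceq\frac1{t_e}\Big(\frac1{\mu_x}+\frac1{\mu_z}\Big)D\preceq\frac2sD\preceq\frac4{s\lambda}B.$$
By Lemma A.1, except with probability $2ne^{-s\lambda/48}$ we have $L_G+\frac\lambda2D\succeq\frac12B$, that is,
$$L_G\succeq\tfrac12L_F-\tfrac\lambda4D.$$
The Courant–Fischer theorem and (C.3) now give
$$\lambda_{\ell+1}(G)=\min_{\dim U=\ell+1}\ \max_{v\in U\setminus\{0\}}\frac{v^\top L_Gv}{v^\top D_Gv}\ge\frac23\Big(\frac{\lambda_{\ell+1}(F)}2-\frac\lambda4\Big)\ge\frac{\lambda_{\ell+1}(F)}6.$$

For large $C$, the degree and eigenvalue bounds together fail with probability at most $0.005$, and so does the conditioning event. The total failure probability is thus at most $0.01+0.01+0.05=0.07$. ∎

*Remark.* One may prefer to omit the loops from $F$ and $G$ and to assume that the loopless degrees are at least $1$. These degrees are then at least $\mu_x/2$, and the same proof applies with $4/s$ in (C.2).

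### C.2 Running Time Analysis

*Proof of Lemma 4.3.* Since $|Q|=|X|$, Lemma 3.5 bounds Line 1 by $O(Ms(1+\rho(z)))$ expected steps. Given the state after Line 1, Lemma 3.3 bounds Line 2 by
$$O\Big(M+\sum_{x\in X}(\tau_z+\tau_x)W(x,z)\Big)$$
expected steps. By Lemma 3.4, the terms with $\tau_z$ have total expectation $O(Ms)$. For $x\ne z$, the value $\tau_x$ is at most its value before the insertion. Lemma 3.4 therefore bounds the expectation of the remaining terms by $O(Ms(1+\rho(z)))$.

The second claim is (3.2), summed over all $x\in X$. ∎

*Proof of Theorem 4.1.* Again let $M$ be the largest number of hash functions used at once so far. A rebuild takes $O(M|X|)$ steps, which we charge to the last $|X|/2$ insertions. By Lemma 4.3, processing the first $n$ points then takes $O(nMs\log n)$ expected steps.

If $n\le2n_1$, no rebuild has occurred, and this is time $n_1^{1+o(1)}\mathrm{cost}_{n_1}(k)$. Otherwise $n\le2T$, and by (2.1) it is time $T\cdot n^{o(1)}\mathrm{cost}_n(k)$.

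To make the initialisation bound hold always, suspend ConstructGraph if it exceeds $100$ times the bound on its expected time, and let the first update finish it. This happens with probability at most $0.01$. By Lemma 4.2, both statements of the theorem hold with probability at least $0.92$. ∎

### C.3 Proof of Proposition 4.4

Let $k(x,y)=e^{-\|x-y\|^2}$ and $d=\lceil200\ln n_1\rceil$. By Hoeffding's inequality, two random sign vectors have inner product above $d/6$ with probability at most $e^{-d/72}<n_1^{-2}$. Hence there are $n_1$ sign vectors with pairwise inner products at most $d/6$. Scale them to squared norm $0.6\ln n_1$. Their pairwise squared distances are then at least $\ln n_1$, so every degree is at most $2$.

Each of these points has kernel value $n_1^{-0.6}$ with the origin. Insert $\lceil n_1^{0.7}\rceil$ distinct points so close to the origin that their kernel values with the initial points are at least half of this. Every initial degree rises to at least $n_1^{0.1}/2$. Since $u\ge\ln(1+u)$, each initial point $x$ satisfies
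$$\sum_z\frac{k(x,z)}{\mu_x}\ge\ln\frac{n_1^{0.1}}4\ge1.$$
Summing over $x$ gives $\sum_z\rho(z)\ge n_1$. ∎
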